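# A Sharp Lower Bound for Cyclic Resolvent Splitting with Nonincreasing Steps for Lipschitz Monotone Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Junlouchai and Plubtieng treat a mixed equilibrium problem with four terms by iterating the resolvent of their sum. We determine how well one can do by applying the resolvents of the terms in turn. Consider $m\ge2$ monotone equilibrium bifunctions, Lipschitz in the second variable, on a bounded closed convex subset of a Hilbert space. Run $N$ cycles in a fixed order, with one step size per cycle, the steps being nonincreasing and chosen in advance. For fixed $m$ and large $N$, we prove that the best dimension-free worst-case gap of the last iterate has exact order
$$\frac{(\log N)^{1-1/m}}{\sqrt N}.$$
The lower bound holds already for inverse-strongly monotone mappings on Euclidean balls. Geometrically decreasing steps that depend on $N$ attain it.

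**Keywords:** Mixed equilibrium problem; resolvent splitting; incremental proximal method; last iterate; lower bound.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 90C33; 90C60.

## 1 Introduction

Let $K$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $f_1,\dots,f_m:K\times K\to\mathbb R$. The mixed equilibrium problem asks for $x\in K$ with
$$f_1(x,y)+\dots+f_m(x,y)\ge0\quad\text{for all }y\in K.\tag{1.1}$$
Blum and Oettli [1] studied sums of two terms. Wang, Marino and Wang [2] studied a sum of three, one of which comes from a relaxed monotone mapping. In 2015, Junlouchai and Plubtieng [3] considered the four-term problem
$$g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in K.\tag{1.2}$$
Their algorithm is $x_n=T_{r_n}x_{n-1}$, where $T_r$ is the resolvent of the whole sum and $\sum r_n^2=\infty$. As in Brézis and Lions [4] and Combettes and Hirstoaga [5], the key fact is that the residual $\|x_n-x_{n-1}\|/r_n$ never increases.

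One step of this algorithm solves a regularized problem containing all four terms. A natural improvement is to treat the terms separately:
$$x_{n,0}=x_{n-1},\qquad x_{n,j}=T^{f_j}_{r_n}x_{n,j-1}\quad(1\le j\le m),\qquad x_n=x_{n,m}.\tag{1.3}$$
Passty [6] proved weak convergence of weighted averages of this scheme for monotone operators, and Moudafi [7] studied it for bifunctions. Related splitting algorithms appear in [8, 9].

For Lipschitz convex minimization, (1.3) is the incremental proximal method of Bertsekas [10]. In that setting, Cai and Diakonikolas [11] recently bounded the error of the last iterate by $N^{-1/2}$ times a logarithmic factor. Liu and Zhou [12] showed that linearly decreasing steps remove the logarithm for the incremental subgradient method. For a single monotone operator and constant steps, Gu and Yang [13] found the exact last-iterate residual bound by means of a plane rotation. Golowich et al. [14] showed that last iterates can be slower than averages in smooth saddle point problems.

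In this paper, we find the optimal last-iterate rate of (1.3) for monotone Lipschitz terms and nonincreasing steps. Accuracy is measured by
$$\operatorname{Gap}(x)=\sup_{v\in K}\sum_{j=1}^m f_j(v,x).$$
Fix $m\ge2$, normalize the diameter and the Lipschitz constants, and let $N$ be large. For any $r_1\ge\dots\ge r_N>0$ we construct a problem with
$$\operatorname{Gap}(x_N)\ge c_m(\log N)^{1-1/m}N^{-1/2}$$
(Theorem 3.6). The problem depends on $N$ and on the steps, and its dimension may grow with $N$. We then show that geometric steps achieve this order on every problem of the class (Theorem 4.3).

Thus no nonincreasing schedule gives the last iterate the rate $N^{-1/2}$ of the averages, and each additional term strictly worsens the order. To our knowledge, neither bound was known. The exponent comes from the cyclic order: a cycle of length $m$ produces an operator with spectrum in a sector of half-angle $\pi/2-\pi/m$, and a fractional difference of order $2/m$ uses exactly the remaining angle $\pi/m$.

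## 2 Preliminaries

Throughout, $m\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $m$. A complex Hilbert space is regarded as a real one, with $\langle\cdot,\cdot\rangle$ the real part of its inner product.

We use the following conditions on a bifunction $f$. The first four are those of [3, 5].

- (A1) $f(x,x)=0$ for all $x\in K$.
- (A2) $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.
- (A3) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$.
- (A4) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in K$.
- (A5) $|f(x,y)-f(x,z)|\le\|y-z\|$ for all $x,y,z\in K$.

If every $f_j$ satisfies (A1)–(A4), then $\operatorname{Gap}\ge0$. By Minty's lemma, it vanishes exactly at the solutions of (1.1).

A set $S\subset H\times H$ is *monotone* if $\langle b-b',z-z'\rangle\ge0$ for all $(z,b),(z',b')\in S$. A mapping $A$ is *inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2$ for some $\lambda>0$ and all $x,y$.

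**Definition 2.1.** Problem (1.1) is *normalized* if $\operatorname{diam}K\le1$ and every $f_j$ satisfies (A1)–(A5). For positive steps $r=(r_1,\dots,r_N)$, let $E_m(r)$ be the supremum of $\operatorname{Gap}(x_N)$ over all normalized problems and all $x_0\in K$.

Let $E_m^*(r)\le E_m(r)$ be the same supremum restricted to problems in which $K$ is a finite-dimensional ball and $f_j(x,y)=\langle A_jx,y-x\rangle$, with each $A_j$ inverse-strongly monotone.

Diameter $D$ and Lipschitz constant $L$ are recovered by scaling, which multiplies the steps by $D/L$ and the gap by $LD$.

**Lemma 2.2** ([5])**.** *If $f$ satisfies (A1)–(A4), $r>0$ and $z\in H$, there is exactly one $x=T_r^fz\in K$ such that*
$$f(x,y)+\tfrac1r\langle y-x,x-z\rangle\ge0\quad\text{for all }y\in K.$$

**Lemma 2.3** ([15, Chapter II])**.** *Let $S\subset H\times H$ be nonempty and monotone, with $\|b\|\le R$ for all $(z,b)\in S$. Then $S$ lies in the graph of a maximal monotone operator with domain $H$ whose values all have norm at most $R$.*

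Indeed, $S^{-1}$ has a maximal monotone extension whose domain lies in the closed convex hull of the domain of $S^{-1}$, and a maximal monotone operator with bounded domain is surjective.

## 3 Lower bound

In this section we prescribe the iterates first and obtain the operators afterwards by monotone extension. This device is familiar from performance estimation [13, 16].

**Definition 3.1.** An *orbit* for the steps $r_1,\dots,r_N$ is a family $z_{n,j}$ $(1\le n\le N,\ 0\le j\le m)$ in a Hilbert space $X$, with $z_{n+1,0}=z_{n,m}$, such that each set
$$S_j=\{(z_{n,j},b_{n,j}):1\le n\le N\},\qquad b_{n,j}=\frac{z_{n,j-1}-z_{n,j}}{r_n}\quad(1\le j\le m),$$
is monotone. It is *bounded by $R$* if all points $z_{n,j}$ and all *velocities* $b_{n,j}$ have norm at most $R$. We write
$$z_0=z_{1,0},\quad z_n=z_{n,m},\quad b_n=b_{n,m},\quad \sigma_{kn}=\langle b_n-b_k,z_n-z_k\rangle.$$

**Lemma 3.2.** *Let an orbit be bounded by $R>0$. Let $v,v_1,\dots,v_m$ have norm at most $R$, and suppose that each $S_j\cup\{(v,v_j)\}$ is monotone. Then*
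$$E_m^*(r)\ge\frac1{32R^2}\sum_j\langle v_j,z_N-v\rangle.$$

*Proof.* Replace $X$ by the span of the finitely many given vectors. Extend $S_j\cup\{(v,v_j)\}$ to an operator $B_j$ by Lemma 2.3. Its Yosida approximation $B_j^\lambda$ is inverse-strongly monotone, is bounded by $R$, and satisfies $B_j^\lambda(v+\lambda v_j)=v_j$.

As $\lambda\downarrow0$, the nonexpansive resolvents of $B_j^\lambda$ converge pointwise to those of $B_j$. Hence their cyclic iterates $z^\lambda_{n,j}$, started at $z_0$, tend to $z_{n,j}$. For small $\lambda$ they lie in the ball $K$ of radius $2R$ about $0$. They are then the iterates (1.3) for $f_j(x,y)=\langle B_j^\lambda x,y-x\rangle$.

Put $v'=(v+z_N)/2$. Since $\langle B_j^\lambda v'-v_j,v'-v-\lambda v_j\rangle\ge0$ and $v'-v=z_N-v'$, testing the gap at $v'$ gives
$$\liminf_{\lambda\downarrow0}\operatorname{Gap}(z_N^\lambda)\ge\frac12\sum_j\langle v_j,z_N-v\rangle.$$
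Dividing all points and operator values by $4R$ normalizes the problem, preserves the steps, and divides the gap by $16R^2$. □

The next lemma uses the slack $\sigma_{kn}$ in the monotonicity inequalities to start a rotation in an additional plane.

**Lemma 3.3.** *Let an orbit be bounded by $R$, and let $\omega_1,\dots,\omega_N\in[0,1]$ satisfy $\sum_n r_n^2\omega_n^2\le1$. Suppose that, for $1\le k<n\le N$,*
$$\sigma_{kn}\ge|\omega_n-\omega_k|\min\Big\{1,\sum_{l=k+1}^nr_l\omega_l\Big\},\qquad \sigma_{kN}\ge|\omega_N-\omega_k|.\tag{3.1}$$
*Then $E_m^*(r)\ge\omega_N/(100(R+1)^2)$.*

*Proof.* In $\mathbb C$, put $y_0=1$ and $y_n=y_{n-1}/(1+ir_n\omega_n)$. Then $e^{-1}\le|y_n|^2\le1$ and $|y_n-y_k|\le\sum_{l=k+1}^nr_l\omega_l$.

In $X\oplus\mathbb C$, take the points $(z_{n,j},y_{n-1})$ for $j<m$ and $(z_n,y_n)$ for $j=m$. Their velocities are $(b_{n,j},0)$ and $(b_n,i\omega_ny_n)$, respectively. For real $\omega,\omega'$ and $|y|,|y'|\le1$,
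$$\langle i\omega'y'-i\omega y,y'-y\rangle=(\omega'-\omega)\langle iy,y'\rangle\ge-|\omega'-\omega|\min\{1,|y'-y|\}.$$
By the first condition in (3.1), these points form an orbit bounded by $R+1$.

Let $v=(z_N,-iy_N)$ and $v_m=(b_N,\omega_Ny_N)$. The second condition in (3.1) allows us to adjoin $(v,v_m)$ to the $m$th monotone set. For $j<m$, extend the original set $S_j$ by Lemma 2.3, choose a value $b_j'$ of the extension at $z_N$, and put $v_j=(b_j',0)$. The sum in Lemma 3.2 equals $\omega_N|y_N|^2\ge\omega_N/e$. □

We next exclude steps that start too small, end too large, or drop abruptly. Part (i) is the classical rotation example. Part (ii) is the familiar bias of a cyclic method; compare [11].

**Lemma 3.4.** *Let $r_1\ge\dots\ge r_N>0$.*

*(i) $E_m^*(r)\ge c\min\{1,(\sum_n r_n^2)^{-1/2}\}$.*

*(ii) $E_m^*(r)\ge c\min\{1,r_N\}$.*

*(iii) If $\rho,\varepsilon\in(0,1]$ and $r_k\ge\rho\ge(1+\varepsilon)r_{k+1}$ for some $k<N$, then*
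$$E_m^*(r)\ge c\min\{\rho\varepsilon^2,\ 1/(\rho\sqrt N)\}.$$

*Proof.* For (i), apply Lemma 3.3 to the zero orbit with constant $\omega_n$.

For $0<\rho\le1$ and $1\le p\le3/2$, define real numbers by
$$z_0=\rho,\qquad z_{n,1}=\dots=z_{n,m-1}=(z_{n-1}-2r_n)_+,\qquad z_n=\min\{\rho,z_{n,1}+pr_n\}.$$
These are resolvent steps for the operators $2+N_{[0,\infty)},0,\dots,0,-p+N_{(-\infty,\rho]}$, where $N_I$ is the normal cone of $I$. They form an orbit bounded by $2$. Lemma 3.2, with $v=0$ and values $2,0,\dots,0,-p$, gives
$$E_m^*(r)\ge cz_N.\tag{3.2}$$
Taking $\rho=p=1$ proves (ii).

For (iii), take $p=1+\varepsilon/2$. For $l\le k$ we have $z_l=\rho$ and $b_l=-\rho/r_l\ge-1$. For $n>k$ we have $pr_n\le\rho(1-\varepsilon/4)$. Hence $b_n=-p$, and by induction
$$\rho-z_n\ge\min\Big\{\frac12\sum_{s=k+1}^nr_s,\ \frac{\rho\varepsilon}4\Big\}.$$
Moreover $\sigma_{ln}\ge\frac\varepsilon2(\rho-z_n)$ for $l\le k<n$.

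Put $\omega_n=0$ for $n\le k$ and $\omega_n=\min\{\rho\varepsilon^2/8,1/(\rho\sqrt N)\}$ for $n>k$. Then $\sum r_n^2\omega_n^2\le1$, and the first condition in (3.1) holds. If $\rho-z_N\ge\rho\varepsilon/4$, the second holds too, and Lemma 3.3 applies. Otherwise $z_N\ge3\rho/4$, and (3.2) applies. □

For $m\ge3$, the main orbit will run around a shrinking, nearly regular $m$-gon whose plane slowly turns. The next lemma supplies this motion. Put
$$\kappa=\frac2m,\qquad\beta=\frac\pi m,\qquad q=\begin{cases}e^{2i\beta}-1,&m\ge3,\\-1,&m=2.\end{cases}$$

**Lemma 3.5.** *Let $M$ be large and $\mu=M^{-\kappa}$. There are a complex Hilbert space $X$ and a $C^2$ curve $w:[0,2M]\to X$ with*
$$1\le\|w\|\le3,\qquad \|w\|=1\ \text{ if }m\ge3,\qquad\|w'\|+\|w''\|\le C\sqrt\mu,$$
*such that, with $\gamma(t)=e^{-t}w(t)$, we have for $0\le s\le t\le2M$*
$$\langle q(w(s)-w(t)),w(s)\rangle\ge c\mu\min\{1,t-s\},\tag{3.3}$$
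$$\langle q(w(t)-w(s)),\gamma(t)-\gamma(s)\rangle\ge c\mu e^{-s}\min\{1,t-s\}^2.\tag{3.4}$$

*Proof.* With $\Delta=t-s$, the left side of (3.4) equals
$$e^{-s}\Big[(1-e^{-\Delta})\langle q(w(s)-w(t)),w(s)\rangle+e^{-\Delta}(\operatorname{Re}q)\|w(t)-w(s)\|^2\Big].$$
We have $1-e^{-\Delta}\ge\frac12\min\{1,\Delta\}$ and $\Delta^2e^{-\Delta}\le\min\{1,\Delta\}^2$. So it suffices to obtain (3.3) with a constant $c'$ for which $\|w'\|^2\le c'\mu/8$. For $m=2$, take $X=\mathbb C$ and $w(t)=1+t/M$.

Let $m\ge3$. Put
$$\phi(x)=\sin(\beta+x)-\sin\beta,\qquad d\nu(\xi)=\frac{\kappa}{\Gamma(1-\kappa)}e^{-\xi}\xi^{-1-\kappa}\,d\xi\quad(\xi>0).$$
The classical formula $z^\kappa=\frac{\kappa}{\Gamma(1-\kappa)}\int_0^\infty(1-e^{-z\xi})\xi^{-1-\kappa}d\xi$, valid for $\operatorname{Re}z>0$, gives $\int(e^{iy\xi}-1)\,d\nu=1-(1-iy)^\kappa$. Since $\beta=\kappa\pi/2$,
$$\int\phi(y\xi)\,d\nu(\xi)=\sin\beta-\operatorname{Im}(y+i)^\kappa.$$
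The right side vanishes at $y=0$, and its derivative $-\kappa\operatorname{Im}(y+i)^{\kappa-1}$ is positive. It is therefore at least $c\min\{1,y\}$ for $y\ge0$.

Let $\nu_M$ be the restriction of $\mu\nu$ to $(1/M,\infty)$, together with an atom of mass $8$ at $1/M$. Since $\Gamma(1-\kappa)\ge1$, its total mass lies in $[8,9]$. For $0\le y\le M/4$, the atom compensates for the part removed:
$$\mu\int_0^{1/M}\phi(y\xi)\,d\nu\le\frac{\kappa}{1-\kappa}\frac yM\le\frac{2y}M\le8\phi(y/M).$$
Here we used $\kappa\le2/3$ and $\cos(\beta+1/4)>1/4$. Thus $\int\phi(y\xi)\,d\nu_M\ge c\mu\min\{1,y\}$ on this range. Also $\int(\xi^2+\xi^4)\,d\nu_M\le C\mu$.

Normalize $\nu_M$ to a probability measure $P$. Let $X=L^2(P)$ and $w(t)(\xi)=e^{i\lambda t\xi}$, where $0<\lambda\le1/8$. Since $q=2ie^{i\beta}\sin\beta$, the left side of (3.3) is
$$2\sin\beta\int\phi(\lambda\Delta\xi)\,dP\ge c\lambda\mu\min\{1,\Delta\}.$$
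On the other hand, $\|w'\|^2+\|w''\|^2\le C\lambda^2\mu$. These constants do not depend on $\lambda$, so a sufficiently small $\lambda=\lambda(m)$ completes the proof. □

**Theorem 3.6.** *For each $m\ge2$ there are $c_m>0$ and $N_m$ such that, whenever $N\ge N_m$ and $r_1\ge\dots\ge r_N>0$,*
$$E_m^*(r)\ge c_m\frac{(\log N)^{1-1/m}}{\sqrt N}.$$

*Proof.* Put
$$M=\tfrac1{10}\log N,\qquad \bar r=e^{-M},\qquad t_n=\max\{0,\log(\bar r/r_n)\},$$
and take $\mu,w,\gamma$ from Lemma 3.5. The sequence $(t_n)$ is nondecreasing. All terms $o(1)$ below are uniform as $N\to\infty$.

**Step 1. Reduction to slowly decreasing steps.** If $t_1>0$, Lemma 3.4(i) gives $E_m^*\ge cN^{-2/5}$. If $t_N\le M$, part (ii) gives $E_m^*\ge cN^{-1/5}$. Both bounds exceed the claim. So assume that $t_1=0$ and that the last index $n_*$ with $t_{n_*}\le M$ is less than $N$.

If $t_{k+1}-t_k>M^{-2}$ for some $k\le n_*$, apply part (iii) with $\varepsilon=M^{-2}$ and $\rho=\bar re^{-t_k}\in[N^{-1/5},N^{-1/10}]$. Again $E_m^*\ge cN^{-2/5}$. Hence we may assume
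$$0\le t_{k+1}-t_k\le M^{-2}\quad(k\le n_*),\qquad t_{n_*}=M+o(1).\tag{3.5}$$

We construct an orbit for the steps $\tilde r_n=r_n/\bar r$. Note that $\tilde r_n=e^{-t_n}$ if $t_n>0$, and $\tilde r_n\ge1$ otherwise. Multiplying its points by $\bar r$ gives an orbit for $r$ with the same velocities, in which $\sigma_{kn}$ becomes $\bar r\sigma_{kn}$.

**Step 2. The first $n_*$ cycles.** Let $m\ge3$ and $\zeta=e^{-2i\beta}$. We take
$$z_{n,j}=\zeta^j\gamma(\tau_{n,j}),\qquad\tau_n:=\tau_{n,m}=\tau_{n+1,0}.$$
If $t_n=0$, put $\tau_{n,j}=0$ for all $j$. Then $b_{n,j}=\zeta^jqw(0)/\tilde r_n$.

Suppose $t=t_n>0$, and write $\tau_{n,j-1}=t+p$ and $\tau_{n,j}=t+p'$. Then $b_{n,j}=\zeta^j(qw(t+p')+d)$, where
$$d=\bar\zeta e^{-p}w(t+p)-e^{-p'}w(t+p')-qw(t+p').$$
We choose $p'$ so that $\langle d,\gamma'(t+p')\rangle=0$, that is,
$$F(p,p'):=\langle d,w(t+p')-w'(t+p')\rangle=0.$$
At $p=p'=0$ we have $d=0$. For $|p|,|p'|\le\min\{t,1/M\}$, Lemma 3.5 gives
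$$\partial_pF=-\cos2\beta+o(1),\qquad\partial_{p'}F=1+o(1).$$
Hence $F(p,\chi p)=p(\chi-\cos2\beta+o(1))$ for $|\chi|\le1$. Since $|\cos2\beta|<1$, the intermediate value theorem gives a root $p'=\chi p$ with $\chi=\cos2\beta+o(1)$. For this root, $\|d\|\le C|p|$.

The number $\cos^m2\beta$ equals $-1/8$ if $m=3$ and lies in $[0,1)$ if $m\ge4$. So a full cycle gives
$$\tau_n-t_n=\chi_n(\tau_{n-1}-t_n),\qquad-\tfrac17\le\chi_n\le1-c.\tag{3.6}$$
By (3.5) and induction,
$$|\tau_{n,j}-t_n|\le\min\{t_n,CM^{-2}\}.$$
Thus the construction stays in the permitted region, and $\|d\|\le CM^{-2}$ throughout.

If $m=2$, put $\tau_n=t_n$, $z_0=\gamma(0)$, $z_{n,1}=0$ and $z_n=\gamma(t_n)$. Then $\|b_{n,1}\|\le4$. Also $b_n=qw(t_n)$ if $t_n>0$, and $b_n=qw(0)/\tilde r_n$ otherwise. Relation (3.6) holds with $\chi_n=0$.

**Step 3. Monotonicity.** Let $S$ consist of the following pairs, each assigned a parameter:

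- $(\gamma(t),qw(t)+d)$, with parameter $t\in[0,M+1]$, where $\langle d,\gamma'(t)\rangle=0$ and $\|d\|\le CM^{-2}$ as in Step 2;
- $(\gamma(0),\vartheta qw(0))$, with parameter $0$, where $0\le\vartheta\le1$;
- $(0,qw(2M))$, with parameter $\infty$.

Pairs with equal parameters have the same first entry. We claim that pairs with parameters $s<t$ satisfy
$$\langle b-b',z-z'\rangle\ge c\mu e^{-s}\min\{1,t-s\}^2.\tag{3.7}$$

If $d$ is orthogonal to $\gamma'(s)$ or to $\gamma'(t)$, Taylor's formula and the bound on $\|w\|$ give
$$|\langle d,\gamma(t)-\gamma(s)\rangle|\le C\|d\|e^{-s}\min\{1,t-s\}^2.$$
Since $M^{-2}=o(\mu)$, (3.4) proves the claim for two pairs of the first kind. For the first and third kinds, it follows from (3.3) with $t=2M$.

Replacing $qw(0)$ by $\vartheta qw(0)$ adds $(1-\vartheta)\langle qw(0),z-\gamma(0)\rangle$ to the left side of (3.7), where $z$ is the other point. This is nonnegative for $z=0$, since $\operatorname{Re}q<0$. It is also nonnegative for $z=\gamma(t)$, because
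$$\langle qw(0),\gamma(t)-\gamma(0)\rangle\ge|\operatorname{Re}q|(1-e^{-t})-C\sqrt\mu\,te^{-t}\ge0.$$
This proves (3.7).

Since $\|z-z'\|\le Ce^{-s}\min\{1,t-s\}$, the set $\{(z,b-\mu'z):(z,b)\in S\}$ is monotone for some $\mu'=c\mu\le1$. Extend it by Lemma 2.3 and add $\mu'I$. We obtain a maximal monotone operator $B$ whose graph contains $S$. It is $\mu'$-strongly monotone, and $\|b\|\le C+\|z\|$ for $b\in Bz$.

For $m\ge3$, put $B_jz=\zeta^jB(\zeta^{-j}z)$. For $m=2$, put $B_1=\partial(4\|\cdot\|)$ and $B_2=B$. In both cases $B_m=B$, and $b_{n,j}\in B_jz_{n,j}$ for $n\le n_*$. Complete the orbit by setting $z_{n,j}=(I+\tilde r_nB_j)^{-1}z_{n,j-1}$ for $n>n_*$.

**Step 4. The remaining cycles stay near $0$.** There are $e_j\in B_j0$ with $\sum_je_j=0$ and $\|e_j\|\le3$. Take $e_j=\zeta^jqw(2M)$ if $m\ge3$, and $e_1=-e_2=w(2M)$ if $m=2$.

Let $n>n_*$, so that $\tilde r_n\le e^{-M}$, and suppose $\|z_{n-1}\|\le1$. The $j$th resolvent maps $\tilde r_ne_j$ to $0$, so $\|z_{n,j}\|\le\|z_{n,j-1}\|+3\tilde r_n$. Hence the points and velocities of this cycle are bounded by $C$. Monotonicity gives
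$$\|z_{n,j-1}\|^2\ge\|z_{n,j}\|^2+2\tilde r_n\langle e_j,z_{n,j}\rangle,$$
with the extra term $2\tilde r_n\mu'\|z_n\|^2$ on the right when $j=m$. Moreover,
$$\sum_j\langle e_j,z_{n,j}\rangle=\sum_j\langle e_j,z_{n,j}-z_n\rangle\ge-C\tilde r_n.$$
Summing over $j$, we obtain $(1+2\mu'\tilde r_n)\|z_n\|^2\le\|z_{n-1}\|^2+C\tilde r_n^2$. Since $\|z_{n_*}\|\le Ce^{-M}$, induction yields
$$\|z_n\|^2\le Ce^{-M}/\mu\le1\qquad(n\ge n_*).\tag{3.8}$$
In particular, the whole orbit is bounded by $C$.

**Step 5. Many levels are crossed once and quickly.** Let $D^+$ and $D^-$ be the total rise and total fall of $\tau_1,\dots,\tau_{n_*}$. Put $\Phi_n=(\tau_n-t_n)_+$, and use (3.6) with $p=\tau_{n-1}-t_n$.

If $p\le0$, the sequence rises by $(1-\chi_n)|p|$, and $\Phi_n$ is at most one eighth of this rise. If $p>0$, it falls by $(1-\chi_n)p$, and $\Phi_{n-1}-\Phi_n\ge(1-(\chi_n)_+)p$ is at least seven eighths of this fall. As $\Phi_1=0$, it follows that
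$$7D^-\le D^+=D^-+\tau_{n_*},\qquad\text{so}\qquad D^-\le M/5.$$

Let $Y_0$ be the set of levels $y\in(0,M/3)$ that differ from every $\tau_n$ and are never crossed downward. Its Lebesgue measure satisfies $|Y_0|\ge2M/15$. Each $y\in Y_0$ is crossed exactly once, in passing from some index $n(y)-1$ to $n(y)$.

Call an integer interval $(k,n]$, with $1\le k<n\le n_*$, *slow* if $\tau_n-\tau_k<M(n-k)/(30N)$. The levels with $n(y)\in(k,n]$ lie in $(\tau_k,\tau_n)$. A minimal subfamily of slow intervals with the same union covers each integer at most twice. Therefore the levels with $n(y)$ in a slow interval have measure at most $M/15$.

Removing these levels leaves a set $Y$ with $|Y|\ge M/15$. If $k<n\le n_*$ and a point of $Y$ lies between $\tau_k$ and $\tau_n$, then
$$\tau_k<M/3,\qquad\tau_n-\tau_k\ge\frac{M(n-k)}{30N}.\tag{3.9}$$

**Step 6. The rotation.** Let $\theta=c_*\sqrt{\mu/N}$, where $c_*\in(0,1]$ will be chosen small. Put
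$$\omega_n=\theta\,|Y\cap[0,\tau_n]|\quad(n\le n_*),\qquad\omega_n=\theta|Y|\quad(n>n_*).$$
Then $\omega_n\le\theta M\le M/\sqrt N$. If $\omega_n>0$, then $t_n>0$ and $r_n=\bar re^{-t_n}$. Hence $\sum r_n^2\omega_n^2\le\bar r^2M^2\le1$.

We verify (3.1) for the rescaled orbit. Only pairs $k<n$ with $\omega_k\ne\omega_n$ matter, and for these $k\le n_*$ and $\tau_k<M/3$.

If $n>n_*$, then $\|z_k\|\ge e^{-M/3}$, while $\|z_n\|=o(e^{-M/3})$ by (3.8). Strong monotonicity gives
$$\bar r\sigma_{kn}\ge c\mu\bar re^{-2M/3}=c\mu N^{-1/6}\ge M/\sqrt N\ge|\omega_n-\omega_k|.$$
This includes $n=N$, so the second condition in (3.1) holds. If $n\le n_*$ and $\Delta:=\tau_n-\tau_k\ge1$, the same bound follows from (3.7).

Finally, let $n\le n_*$ and $\Delta<1$. For $l>k$ we have $r_l\omega_l\le2\bar re^{-\tau_k}\theta M$. By (3.9),
$$|\omega_n-\omega_k|\sum_{l=k+1}^nr_l\omega_l\le\theta\Delta\cdot\frac{30N\Delta}M\cdot2\bar re^{-\tau_k}\theta M=60c_*^2\,\bar r\mu e^{-\tau_k}\Delta^2.$$
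By (3.7), this is at most $\bar r\sigma_{kn}$ if $c_*=c_*(m)$ is small enough.

Lemma 3.3 now gives $E_m^*(r)\ge c\,\theta|Y|\ge cM^{1-1/m}/\sqrt N$. □

## 4 Convergence theorem

In this section we show that the order in Theorem 3.6 is attained. For a normalized problem and the iterates (1.3), put
$$a_{n,j}=\frac{x_{n,j-1}-x_{n,j}}{r_n},\qquad a_n=(a_{n,j})_{j=1}^m\in H^m,\qquad u_n=\sum_ja_{n,j}=\frac{x_{n-1}-x_n}{r_n}.$$
Let $\Lambda$ be the partial-sum operator on $H^m$, given by $(\Lambda y)^{j}=y^1+\dots+y^j$. Then
$$2\langle\Lambda y,y\rangle=\|y\|^2+\Big\|\sum_jy^j\Big\|^2.\tag{4.1}$$

**Lemma 4.1.** *For any positive steps, we have $\|a_{n,j}\|\le1$ and*
$$\sum_jf_j(v,x_n)\le\langle u_n,x_n-v\rangle+m^2r_n\qquad(v\in K),\tag{4.2}$$
$$\langle a_n-a_k,r_n\Lambda a_n-r_k\Lambda a_k\rangle\le\langle u_n-u_k,x_{n-1}-x_{k-1}\rangle.\tag{4.3}$$

*Proof.* The resolvent inequality reads $f_j(x_{n,j},v)\ge\langle a_{n,j},v-x_{n,j}\rangle$. Taking $v=x_{n,j-1}$ and using (A1) and (A5) gives $\|a_{n,j}\|\le1$. By (A2) and (A5),
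$$f_j(v,x_n)\le\langle a_{n,j},x_n-v\rangle+2\|x_n-x_{n,j}\|.$$
Since $\|x_n-x_{n,j}\|\le(m-j)r_n$, summing proves (4.2).

Condition (A2) also gives $\langle a_{n,j}-a_{k,j},x_{n,j}-x_{k,j}\rangle\ge0$. Substitute $x_{n,j}=x_{n-1}-r_n(\Lambda a_n)^j$ and sum over $j$ to obtain (4.3). □

Let $Z=\{y\in H^m:\sum_jy^j=0\}$, let $P_Z$ be the orthogonal projection onto $Z$, and put $Q=P_Z\Lambda|_Z$. For $m\ge3$ and $\kappa=2/m$, define $p_l$ by
$$1-(1-z)^\kappa=\sum_{l\ge1}p_lz^l.$$
By the binomial series, $\sum_lp_l=1$ and $cl^{-1-\kappa}\le p_l\le Cl^{-1-\kappa}$. The angle $\pi/m$ in the next proof also occurs in Asplund's example of an $m$-cyclically monotone rotation; see [17].

**Lemma 4.2.** *Let $m\ge3$, let $(y_k)_{k\in\mathbb Z}$ be a finitely supported sequence in $Z$, and put $W_l=\sum_k\langle Qy_k,y_{k+l}-y_k\rangle$. Then $\sum_{l\ge1}p_lW_l\le0$.*

*Proof.* Let $R$ be the cyclic shift on $H^m$, $(Ry)^j=y^{j-1}$. For $y\in Z$ we have $(I-R)\Lambda y=y$. Since $I-R$ vanishes on $Z^\perp$, it follows that $Q=(I-R)^{-1}$ on $Z$. Thus the complexification of $Z$ is an orthogonal sum of eigenspaces of $Q$, with eigenvalues
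$$\lambda_s=\frac1{1-e^{2\pi is/m}}=\frac12+\frac i2\cot\frac{\pi s}m\qquad(1\le s<m).$$

Let $\hat y_s(\xi)$ be the component of $\sum_ky_ke^{-ik\xi}$ in the $s$th eigenspace. By Parseval's identity,
$$-\sum_lp_lW_l=\sum_s\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[\bar\lambda_s(1-e^{i\xi})^\kappa\big]\,\|\hat y_s(\xi)\|^2\,d\xi.$$
The integrands are nonnegative, because $|\arg\lambda_s|\le\pi/2-\pi/m$ and $|\arg(1-e^{i\xi})^\kappa|\le\pi/m$. □

**Theorem 4.3.** *Let $m\ge2$, let $N$ be sufficiently large in terms of $m$, and put*
$$r_n=N^{\frac12-\frac{n-1}{N-1}}\qquad(1\le n\le N).$$
*Then, for every normalized problem and every $x_0\in K$, the iterates (1.3) satisfy*
$$\operatorname{Gap}(x_N)\le C_m\frac{(\log N)^{1-1/m}}{\sqrt N}.$$

*Proof.* We have $r_{n+1}=(1-\delta)r_n$ with $\delta\sim(\log N)/N$, and $r_N=N^{-1/2}$. By (4.2), it suffices to prove
$$\|u_N\|^2\le C\delta(\log N)^{1-\kappa}.\tag{4.4}$$

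**Step 1. Growth of the residual.** Put $d_k=a_{k+1}-a_k$, $V=\sum_{k=1}^{N-1}\|d_k\|^2$ and $U=(\log N)/\sqrt N$. Apply (4.3) with $n=k+1$, divide by $r_k$, and use (4.1). This gives
$$\|u_{k+1}\|^2+\|d_k\|^2\le\|u_k\|^2+2\delta\langle d_k,\Lambda a_{k+1}\rangle.\tag{4.5}$$
The last term is at most $\frac12\|d_k\|^2+C\delta^2$. Also $\|u_1\|\le1/r_1=N^{-1/2}$. Hence
$$\|u_n\|\le CU\quad(n\le N),\qquad V\le CU^2.$$

Put $y_k=P_Za_k$ for $1\le k\le N$, so that $\|a_k-y_k\|=\|u_k\|/\sqrt m\le CU$. Let
$$J=\sum_{k=1}^{N-1}\langle Qy_k,y_{k+1}-y_k\rangle.$$
In $\sum_k\langle d_k,\Lambda a_{k+1}\rangle$, replacing $a_{k+1}$ by $y_k$ costs at most $CV+CU\sum\|d_k\|$. Next, replacing $d_k$ by $y_{k+1}-y_k$ costs at most $CU+CU\sum\|d_k\|$, by summation by parts. These errors are bounded, because $U\sum\|d_k\|\le U\sqrt{NV}\le C$. Summing (4.5), we obtain
$$\|u_N\|^2+V\le2\delta J+C\delta.\tag{4.6}$$

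If $m=2$, then $Q=\frac12I$ and $J\le\frac14\|y_N\|^2\le C$, which proves (4.4).

Assume from now on that $m\ge3$. Extend $(y_k)$ by zero and define $W_l$ as in Lemma 4.2. Fix $\varepsilon\in(0,1)$, to be chosen in terms of $m$, and put $\ell=\lceil\varepsilon/\delta\rceil$. For large $N$ we have $\ell\le2\varepsilon/\delta$ and $\ell<N$. Only constants written $C_\varepsilon$ depend on $\varepsilon$.

**Step 2. The terms with $l\le\ell$.** The indices $k>N-l$ contribute $O(l)$ to $W_l$. For $1\le k\le N-l$,
$$\Big|\langle Qy_k,y_{k+l}-y_k\rangle-\sum_{n=k}^{k+l-1}\langle Qy_n,y_{n+1}-y_n\rangle\Big|\le Cl\sum_{n=k}^{k+l-1}\|d_n\|^2.$$
After summation over $k$, the errors total at most $Cl^2V$. The inner sums on the left give $l$ copies of $J$, each with $l-1$ terms missing. In each copy the missing terms total at most $C\sqrt{lV}\le C(1+lV)$ in absolute value. Therefore
$$W_l\ge lJ-C(l+l^2V).\tag{4.7}$$

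**Step 3. The terms with $l>\ell$.** Let $1\le k<n=k+l\le N$. By (4.1), (4.3) and $\operatorname{diam}K\le1$,
$$(r_k-r_n)\langle\Lambda a_k,a_n-a_k\rangle\ge-CU.$$
Here $r_k-r_n\ge(1-e^{-\varepsilon})r_k$, and the inner product is bounded by $C$. Replacing $a_k,a_n$ by $y_k,y_n$ gives
$$\langle Qy_k,y_n-y_k\rangle\ge-C_\varepsilon\big(\min\{1,U/r_k\}+U\big).$$
Since $U/r_k=(1-\delta)^{N-k}\log N$, we have $\sum_k\min\{1,U/r_k\}\le C\delta^{-1}\log\log N$. Also $NU\le\delta^{-1}$ for large $N$. Including the indices $k>N-l$, we get
$$W_l\ge-C\min\{l,N\}-C_\varepsilon\delta^{-1}\log\log N.\tag{4.8}$$

**Step 4. Conclusion.** Insert (4.7) and (4.8) into Lemma 4.2. The bounds on $p_l$ give
$$J\sum_{l\le\ell}lp_l\le C\ell^{2-\kappa}V+CN^{1-\kappa}+C_\varepsilon\ell^{-\kappa}\delta^{-1}\log\log N.$$
Since $\sum_{l\le\ell}lp_l\ge c\ell^{1-\kappa}$,
$$J\le C\ell V+C(N/\ell)^{1-\kappa}+C_\varepsilon\log\log N.$$
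As $\kappa<1$, this implies
$$2\delta J\le C\varepsilon V+C_\varepsilon\delta(\log N)^{1-\kappa}.$$
Choose $\varepsilon$ so that $C\varepsilon\le1$. The term containing $V$ is then absorbed by the left side of (4.6), and (4.4) follows. □

**Corollary 4.4.** *For each $m\ge2$ and all sufficiently large $N$,*
$$c_m\frac{(\log N)^{1-1/m}}{\sqrt N}\le\inf_{r_1\ge\dots\ge r_N>0}E_m(r)\le C_m\frac{(\log N)^{1-1/m}}{\sqrt N}.$$
*In particular, for normalized problems (1.2) split into their four terms, the optimal order over nonincreasing steps is $(\log N)^{3/4}/\sqrt N$. This lower bound holds even with $\eta(x,y)=x-y$ and with $T$ and $A$ inverse-strongly monotone.*

*Proof.* Combine Theorems 3.6 and 4.3. For the last assertion, take the mappings $A_1,\dots,A_4$ in the definition of $E_4^*$, and set $g(x,y)=\langle A_1x,y-x\rangle$, $h(x,y)=\langle A_2x,y-x\rangle$, $T=A_3$ and $A=A_4$. □

**Remark 4.5.** With constant steps $r_n=N^{-1/2}$, summing (4.2) and using convexity gives the classical estimate
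$$\operatorname{Gap}\Big(\frac1N\sum_{n=1}^Nx_n\Big)\le\frac{m^2+1/2}{\sqrt N}.$$
So averaging removes the logarithmic factor. Theorem 3.6 concerns the last iterate of (1.3) with nonincreasing steps fixed in advance. We do not know whether nonmonotone or adaptive steps can do better.
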